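# The floor of the thermal Loschmidt echo in random quenches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sudden quench between two Hamiltonians drawn independently from one ensemble in dimension $N$. At infinite temperature, the average Loschmidt echo of the thermofield double state is the first frame potential divided by $N^2$. We determine what survives of this relation at finite temperature. The echo is always at least $1/N^2$. The Gaussian unitary ensemble (GUE), with weight $e^{-\mathrm{Tr}H^2}$, stays above $N^{-5/4-o(1)}$ at fixed inverse temperature $\beta>0$ and time $t>0$. For qubit systems, we reach the floor within a factor $1+O(1/\log N)$ by changing only the GUE eigenvectors. The eigenvectors are tuned to $\beta$ and $t$, which may be any fixed positive numbers. Every $\beta$ is allowed when $N^\delta\le t\le N^{1/2-\delta}$ with fixed $\delta>0$. Any other eigenvalue distribution reaches the floor to the same accuracy once each level is moved by at most $\pi/t$. We also prove an inequality between echo, frame potential and purity that two-level ensembles saturate. An echo at the floor forces the first frame potential to approach its Haar value when the mean purity is $1/N+o(N^{-2})$, and this error term cannot be weakened to $O(N^{-2})$.

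---

The work done on an isolated quantum system is a random variable defined by two energy measurements [1]. Its characteristic function is a Loschmidt amplitude [2], and for a thermal initial state it is the amplitude of the thermofield double state [3]. Random matrix theory makes these quantities computable for chaotic Hamiltonians [4–6].

Chenu, Molina-Vilaplana and del Campo [6] studied a quench between independent GUE Hamiltonians and expressed the echo through the spectral form factor. At infinite temperature they identified it with the first frame potential, which measures the distance from Haar randomness [7–9]. The value $1/N^2$ is then both the smallest possible echo and a certificate of Haar randomness at first order. They noted that the identification does not extend to finite temperature. The thermal frame potentials of Refs. [8,9] weight both Hamiltonians thermally, whereas a work measurement weights only the initial one. Later work treated other spectra, again with Haar distributed eigenvectors [10].

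This leaves two questions. How small can the thermal echo be, given the spectrum? And does a small echo still certify randomness?

In this work, we show that the floor remains $1/N^2$. This first step is a Welch bound [11] for a non-Hermitian Gram matrix, and bounds of that kind are known for dual frames [12–14]. Our main contribution is to attain the floor under the physical constraint that one Hamiltonian, with prescribed eigenvalues, generates both the state and the evolution. At fixed positive $\beta$ and $t$, the resulting echo is smaller than that of the GUE by a power of $N$, although the spectral form factors are identical. We also find the purity at which the echo stops controlling the frame potential.

## 1 Loschmidt echo in random quenches at finite temperature

*Setting.—* Let $H_0$ and $H_\tau$ be independent samples from an arbitrary ensemble of $N\times N$ Hermitian matrices, with $N\ge2$. For $t>0$ and $\beta\in[0,\infty]$, associate with each Hamiltonian

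$$U=e^{-itH},\qquad \rho=\frac{e^{-\beta H}}{\mathrm{Tr}\,e^{-\beta H}},\qquad Y=\rho U .$$

The characteristic function of the work in the quench $H_0\to H_\tau$ is $\chi(t)=\mathrm{Tr}\,U_\tau^\dagger Y_0$. The average echo and the first frame potential are

$$\langle\mathcal L\rangle=\big\langle|\mathrm{Tr}\,U_\tau^\dagger Y_0|^2\big\rangle,\qquad \mathcal F=\big\langle|\mathrm{Tr}\,U_\tau^\dagger U_0|^2\big\rangle .$$

No annealed approximation is made. One has $\mathcal F\ge1$, with equality exactly for unitary 1-designs [7,8]. At $\beta=0$, $\langle\mathcal L\rangle=\mathcal F/N^2$. We shall also use

$$P=\langle\mathrm{Tr}\rho^2\rangle,\qquad v=NP-1,\qquad G=\langle|\mathrm{Tr}\,Y|^2\rangle,\qquad \gamma=\frac{\langle|\mathrm{Tr}\,U|^2\rangle}{N^2}.$$

Thus $P$ is the mean purity and $\gamma$ is the normalized spectral form factor.

*Haar eigenvectors.—* For a unitarily invariant ensemble,

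$$\langle\mathcal L\rangle=\gamma G+\frac{(1-\gamma)(NP-G)}{N^2-1}\ \ge\ \frac{(1-\gamma)\,v}{N^2}. \tag{1}$$

The equality is the formula of Ref. [6] without annealing, and the inequality follows from $G\le1$. Appendix A gives a short derivation. It also shows that at $\beta=0$, Haar eigenvectors minimize the echo for every eigenvalue distribution.

### 1.1 The floor and the frame potential

**Theorem 1.** *For every ensemble, every $t$ and every $\beta$,*

$$\langle\mathcal L\rangle\ge 1/N^2 .$$

*Put $\ell=\sqrt{N^2\langle\mathcal L\rangle-1}$, $f=\sqrt{\mathcal F-1}$ and $M=\sqrt{N^2-1}$. Then*

$$|f-\ell|\le\sqrt{v(1+Nf)}, \tag{2}$$

$$f-\ell\le\sqrt{v(M-f)(f+1/M)}. \tag{3}$$

The proof is in Appendix A. At $\beta=0$ we have $v=0$ and recover the identity of Ref. [6].

Equation (2) gives $\ell\le f+\sqrt{v+Nvf}$ and $f\le2\ell+2\sqrt v+Nv$. Hence, along any sequence of ensembles with $Nv\to0$,

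$$N^2\langle\mathcal L\rangle\to1\quad\Longleftrightarrow\quad\mathcal F\to1. \tag{4}$$

The hypothesis says that $P=1/N+o(N^{-2})$. We next show that this scale is optimal.

### 1.2 Two-level ensembles

Let $\Pi$ be a Haar random projector of rank $k$, where $1\le k<N/2$, and take $H=\pm(\pi/t)\Pi$. Then $U=1-2\Pi$ has normalized trace $s=1-2k/N$, and

$$\rho=\frac{1+\mu(U-s)}{N},\qquad v=\mu^2(1-s^2).$$

As $\beta$ and the sign of $H$ vary, $\mu$ covers $[-1/(1-s),\,1/(1+s)]$.

Here $\gamma=s^2$, $G=(s+\mu(1-s^2))^2$ and $NP-G=(1-s^2)(1-\mu s)^2$. With $\zeta=s^2+\mu s(1-s^2)$, Eq. (1) becomes

$$\langle\mathcal L\rangle=\zeta^2+\frac{(1-\zeta)^2}{N^2-1}.$$

Setting $\mu=0$ gives $\mathcal F/N^2$. Therefore

$$\ell=\frac{|N^2\zeta-1|}{M},\qquad f=\frac{N^2s^2-1}{M}.$$

For $N^{-2}\le\zeta\le s^2$, both sides of Eq. (3) equal $N^2|\mu|s(1-s^2)/M$, so that bound is saturated.

The value $\zeta=N^{-2}$ corresponds to $\mu=-(s^2-N^{-2})/(s(1-s^2))$, which is reached at finite $\beta$. There $\langle\mathcal L\rangle=1/N^2$ exactly. Given $\lambda>0$, choose the ranks so that $Ns^2\to\lambda$. Then $Nv\to\lambda$ and $\mathcal F\to1+\lambda^2$. Thus Eq. (4) can fail for every positive limit of $Nv$.

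For $k=1$ the echo is still at the floor, while $\mathcal F=(1-o(1))N^2$ is asymptotically as large as possible.

## 2 Reaching the floor with a prescribed spectrum

The preceding ensembles rely on a very special spectrum. We now prescribe the eigenvalues and optimize the eigenvectors. From here on the system consists of $N_p$ qubits, $N=2^{N_p}$ is large, and matrices are written in the computational basis.

### 2.1 Arbitrary spectra

**Theorem 2.** *Take any distribution of $N$ energy levels, any $t>0$ and any $\beta\in[0,\infty]$. One can move each level by at most $\pi/t$ and choose random eigenvectors, each with two nonzero components, so that*

$$\langle\mathcal L\rangle\le\frac{1+C/\log N}{N^2}.$$

*The constant $C$ is absolute, and $\rho$ is the thermal state of the new Hamiltonian.*

The construction, given in Appendix B, pairs levels whose phases $e^{-itE_n}$ are opposite and places each pair on two basis states. Then $U$ has zero diagonal. Two independent samples contribute to $\chi$ only where they occupy the same matrix position.

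We divide the matrix positions among the pairs in proportion to their thermal weights. A heavily populated pair has many positions to choose from, so the other sample rarely meets it. This allocation makes the Cauchy–Schwarz inequalities behind the floor asymptotically tight.

### 2.2 The GUE spectrum

For the GUE no level needs to move. As in Ref. [6], we use the weight $e^{-\mathrm{Tr}H^2}$. The spectral edges are then at $\pm\sqrt{2N}$, and the ramp of the form factor extends from $t\sim1$ to $t\sim\sqrt N$ [9].

**Theorem 3.** *Fix $0<\delta\le1/4$ and assume one of the following:*

*(a) $t\ge N^{-1/2+\delta}$ and $N^{-1/2+\delta}\le\beta\le\infty$;*

*(b) $N^{\delta}\le t\le N^{1/2-\delta}$ and $0\le\beta\le\infty$.*

*For $N\ge N_0(\delta)$ there is an ensemble, depending on $t$ and $\beta$, whose eigenvalues have exactly the GUE joint distribution and for which*

$$\frac1{N^2}\le\langle\mathcal L\rangle\le\frac{1+C_\delta/\log N}{N^2}.$$

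*Each of its Hamiltonians is block diagonal after a permutation of the basis, with blocks of dimension $O(\log^3N)$. In case (a), $\mathcal F\ge cN/\log^3N$ for an absolute constant $c>0$.*

The proof is in Appendix C. There we also check that Eq. (1) gives, at fixed $t>0$,

$$\langle\mathcal L\rangle_{\rm GUE}\ge\begin{cases}N^{-5/4-o(1)},&\beta\in(0,\infty)\text{ fixed},\\ (1-o(1))/N,&\beta=\infty.\end{cases} \tag{5}$$

Changing the eigenvectors therefore lowers the echo by a factor of at least $N^{3/4-o(1)}$ at fixed temperature, and $(1-o(1))N$ at zero temperature. By Theorem 1, no further gain is possible at leading order.

Every spectral statistic is unchanged. Yet a computational basis state only ever spreads over $O(\log^3N)$ basis states, so its entanglement entropy across any cut stays $O(\log\log N)$.

### 2.3 Long-time behavior

The plateau admits no comparable gain. In terms of the populations $p_n$ and the transition probabilities $p_{k|n}$,

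$$\chi(t)=\sum_{n,k}p_n\,p_{k|n}\,e^{it(E_k^\tau-E_n^0)} .$$

The time average of $|\chi|^2$ is the sum of the squared total coefficients of the distinct frequencies. All coefficients are nonnegative, and $\sum_kp_{k|n}^2\ge1/N$. Every ensemble therefore satisfies

$$\lim_{T\to\infty}\frac1T\int_0^T\langle\mathcal L(t)\rangle\,dt\ge\frac PN .$$

The GUE plateau $2P/(N+1)$ found in Ref. [6] is thus within a factor of two of optimal for its spectrum. When $NP\gg1$, no single ensemble can remain near the floor at all late times.

Some restriction on $(t,\beta)$ in Theorem 3 is also necessary. At $\beta=0$ Haar eigenvectors are optimal, and on the plateau they give $2/(N(N+1))$.

## 3 Summary and Discussion

The lower bound $1/N^2$ on the echo of a random quench holds at every temperature. In the regimes of Theorem 3 it is asymptotically attained with the GUE spectrum itself. At finite temperature, the spectral form factor alone therefore does not fix even the power of $N$ in the echo. The formula of Ref. [6] depends essentially on the eigenvectors being Haar distributed.

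The interpretation of the floor as a certificate of Haar randomness is much less robust than the floor itself. For general ensembles it holds when $Nv\to0$ and can fail as soon as $Nv$ has a positive limit.

Our optimal ensembles are tuned to one time, and we impose no locality on them. We do not know whether a single ensemble with the GUE spectrum can stay at the floor throughout the ramp at low temperature, or how closely local Hamiltonians can approach it.

## Appendix A: Echo and frame potential of a general ensemble

Regard matrices as vectors in $\mathbb C^D$, $D=N^2$, with inner product $(A,A')=\mathrm{Tr}A^\dagger A'$. Put

$$a=\sqrt N\,Y,\qquad b=U/\sqrt N,\qquad d=a-b .$$

Then $\|b\|=1$, $(b,a)=1$, $(b,d)=0$ and $\langle\|d\|^2\rangle=v$. Let $B$ be the mean of the orthogonal projector onto $b$. It is positive with unit trace, and independence gives

$$\langle\mathcal L\rangle=\langle(a,Ba)\rangle,\qquad\mathcal F=D\,\mathrm{Tr}B^2 .$$

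*Invariant ensembles.—* The unit vector $e=\mathbb 1/\sqrt N$ satisfies $(e,Be)=\gamma$ and $(e,a)=\mathrm{Tr}\,Y$. Conjugation acts irreducibly on traceless matrices. For an invariant ensemble, $B$ therefore equals $\gamma$ on $e$ and $(1-\gamma)/(D-1)$ on its orthogonal complement. This gives Eq. (1).

For any ensemble, the diagonal entries of $B$ in a basis containing $e$ give

$$\mathrm{Tr}B^2\ge\gamma^2+\frac{(1-\gamma)^2}{D-1}.$$

Since $\gamma$ depends only on the eigenvalues, Haar eigenvectors are optimal at $\beta=0$.

*The floor.—* Work in an eigenbasis of $B$, whose eigenvalues are $\lambda_j=\langle|b_j|^2\rangle$. Let $c_j=\langle\bar b_ja_j\rangle$. Then $\sum_jc_j=1$ and $|c_j|^2\le\lambda_j\langle|a_j|^2\rangle$. With $z_j=c_j-1/D$,

$$\langle\mathcal L\rangle=\sum_j\lambda_j\langle|a_j|^2\rangle\ge\sum_j|c_j|^2=\frac1D+\|z\|^2 .$$

This proves the floor and shows that $\|z\|\le\ell/N$.

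*The inequalities.—* Let $X=B-1/D$, with eigenvalues $x_j$. Then $\sum_jx_j=0$ and $\|x\|=f/N$. Define

$$I=\langle(b,Xd)\rangle=\sum_jx_j(z_j-x_j).$$

Since $(b,d)=0$, we may replace $X$ by $X-\|x\|^2$ in the first expression. Cauchy–Schwarz yields

$$|I|^2\le v\,\mathrm{Tr}\,B(X-\|x\|^2)^2=v\Big(\frac{\|x\|^2}{D}+\sum_jx_j^3-\|x\|^4\Big).$$

Okumura's inequality [15] states that $D$ real numbers with zero sum satisfy

$$\Big|\sum_jx_j^3\Big|\le\frac{D-2}{\sqrt{D(D-1)}}\,\|x\|^3 .$$

Moreover, $1+(D-2)f/M-f^2=(M-f)(f+1/M)\le1+Nf$. Hence

$$D|I|\le f\sqrt{v(M-f)(f+1/M)}\le f\sqrt{v(1+Nf)} .$$

The second expression for $I$ gives $D|I|\ge f(f-\ell)$. This proves Eq. (3), which is trivial when $f=0$, and one side of Eq. (2).

For the other side, $D\|B\|\le1+Nf$, so

$$1+\ell^2=D\big(\mathrm{Tr}B^2+2\,\mathrm{Re}\,I+\langle(d,Bd)\rangle\big)\le1+\Big(f+\sqrt{v(1+Nf)}\Big)^2 .\qquad\blacksquare$$

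## Appendix B: Ensembles of dimers

*Sites and bonds.—* Let $m$ be the power of two with $N_p^3\le m<2N_p^3$, and let $K$ be an integer with $N/2\le Km\le N$. Call the basis vectors *sites*. Label $Km$ of them $(i,x)$, where $i\in\{1,\dots,K\}$ is the *cell* and $x\in\mathbb Z_m$. The others are *spare*. A *bond* is an ordered pair of sites $(i,x),(i',x')$ with $i\ne i'$. Its *color* is $x+x'\in\mathbb Z_m$.

*Dimers.—* Write $u_n=e^{-itE_n}$. A *dimer* is a pair of levels $\{n,n'\}$. Its *weight* is $w=p_n+p_{n'}$ and its *defect* is $u_n+u_{n'}$. To place it on sites $a,b$ means to give it the eigenvectors $(|a\rangle\pm|b\rangle)/\sqrt2$. Then

$$U_{aa}=U_{bb}=\tfrac12(u_n+u_{n'}),\qquad|U_{ab}|\le1,\qquad|Y_{ab}|\le w/2. \tag{6}$$

Fix a distribution of spectra. Suppose that in each spectrum some disjoint dimers have been declared *active*. All other levels are *inactive*.

*Allocation of colors.—* Put $\eta=1/N_p$. Cut $(N^{-2},1]$ into $O(N_p^2)$ intervals with endpoint ratio at most $1+\eta$, and add the interval $[0,N^{-2}]$. This defines $J=O(N_p^2)$ weight classes.

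Let $\omega_c$ be the upper endpoint of class $c$, let $r_c$ be the mean number of active dimers in it, and put $W_c=\omega_cr_c$. We ignore classes with $r_c=0$. The weights sum to at most one, so $\sum_cW_c\le1+\eta+1/N\le1+2\eta$. We can therefore fix disjoint nonrandom sets $S_c\subset\mathbb Z_m\setminus\{0\}$ with

$$|S_c|=\left\lceil\frac{(m-J-1)W_c}{1+2\eta}\right\rceil .$$

*Construction.—* Given a spectrum, proceed in three steps.

1. Split the active dimers of each class into batches of size $m$ and at most one smaller batch. Give each batch its own two cells $i,i'$ and a uniformly random $\sigma\in S_c$. Place its dimers on $(i,x),(i',\sigma-x)$ for $x=0,1,2,\dots$
2. Give the inactive levels eigenvectors on the remaining sites, subject to two conditions. First, no such eigenvector is nonzero at both ends of a bond of nonzero color. Second, join two cells if some eigenvector, active or not, is nonzero in both. The connected components, called *clusters*, must be bipartite and contain at most four cells.
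3. For each cluster choose an independent uniform $h\in\mathbb Z_m$. Shift $x$ by $h$ on one side of the cluster and by $-h$ on the other, which preserves the colors of occupied bonds. Permute the cells uniformly at random. Conjugate by a diagonal matrix of independent uniform phases.

In each application we check that there are enough cells and specify Step 2.

**Lemma.** *Let $\tilde Y$ be the part of $Y$ carried by the active levels. If there are no spare sites, one may instead take $\tilde Y=Y$. Let $\Delta$ be the diagonal of $U$ on the non-spare sites, and let $T=\sum_a\Delta_a$. Let $R$ be the sum of $\langle|\tilde Y_{ab}|^2\rangle\langle|U_{ab}|^2\rangle$ over all $a\ne b$ that share a cell or form a bond of color $0$. Then*

$$\big\langle|\mathrm{Tr}\,U_\tau^\dagger\tilde Y_0|^2\big\rangle\le\frac{1+O(1/N_p)}{(Km)^2}+R+\frac{\langle|\mathrm{Tr}\tilde Y|^2\rangle\langle|T|^2\rangle}{(Km)^2}+\frac{6P\langle\|\Delta\|^2\rangle}{K}. \tag{7}$$

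*Proof.* For independent uniform phases, the functions $e^{i(\phi_a-\phi_b)}$ with $a\neq b$ and the constant function are orthonormal. Hence

$$\big\langle|\mathrm{Tr}\,U_\tau^\dagger\tilde Y_0|^2\big\rangle=\sum_{a\ne b}\langle|\tilde Y_{ab}|^2\rangle\langle|U_{ab}|^2\rangle+\langle|\Sigma|^2\rangle,\qquad\Sigma=\sum_a(\tilde Y_0)_{aa}\overline{(U_\tau)_{aa}}. \tag{8}$$

There are $M_c=K(K-1)m|S_c|$ bonds with color in $S_c$. Only active dimers of class $c$ occupy them, and each such dimer is uniformly distributed over them. By Eq. (6), on these bonds

$$\langle|U_{ab}|^2\rangle\le\frac{2r_c}{M_c},\qquad\langle|\tilde Y_{ab}|^2\rangle\le\frac{2r_c}{M_c}\,\frac{\omega_c^2}{4}.$$

Their total contribution to Eq. (8) is at most

$$\sum_c\frac{W_c^2}{M_c}\le\frac{(1+2\eta)^2}{K(K-1)\,m(m-J-1)}=\frac{1+O(1/N_p)}{(Km)^2}.$$

The other nonzero terms with $a\ne b$ make up $R$.

To bound $\Sigma$, condition on $H_\tau$ and on the form of $H_0$ before Step 3. Let $y$ be the diagonal of $\tilde Y_0$, and let $\Delta$ and $T$ refer to $H_\tau$. Given the permutation $\pi$ of the cells, the clusters contribute independently to $\Sigma$. A cluster has at most four cells, so by Cauchy–Schwarz the sum of their variances, averaged over $\pi$, is at most $4\|y\|^2\|\Delta\|^2/K$.

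The mean of $\Sigma$ given $\pi$ is $m^{-1}\sum_i\hat y_i\overline{\hat\Delta_{\pi(i)}}$, where a hat denotes a sum over one cell. Over a uniform permutation, this has mean $\mathrm{Tr}\tilde Y_0\,\bar T/(Km)$ and variance at most

$$\frac{\sum_i|\hat y_i|^2\sum_i|\hat\Delta_i|^2}{m^2(K-1)}\le\frac{2\|y\|^2\|\Delta\|^2}{K}.$$

Finally, use $\|y\|^2\le\mathrm{Tr}\rho_0^2$ and the independence of $H_0$ and $H_\tau$. ∎

*Pairing all levels.—* Suppose that almost surely all levels can be split into dimers with defects of modulus at most $\varepsilon$. Take $K=N/m$. Declare the $2Jm$ lightest dimers inactive and the others active. Each inactive dimer has weight at most $4/N$. Step 1 produces at most $K/2-J$ batches, so at least $2J$ cells remain empty.

At most $J$ batches have odd size. For each of them, lying in cells $i,i'$, take two empty cells $j,j'$. Place three inactive dimers on disjoint unoccupied bonds of color $0$ that join $i$ to $j$, $j$ to $j'$, and $j'$ to $i'$. Such bonds exist because $i$ and $i'$ each have a free site. The resulting cluster is a four-cycle, hence bipartite.

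Every cell now has an even number of free sites. Fill them with the remaining inactive dimers, each inside one cell. This completes Step 2.

Only inactive dimers contribute to $R$. Their entries satisfy $\sum_{a\neq b}|Y_{ab}|^2\le16Jm/N^2$, and a given cell meets one of them with probability at most $4Jm/K$. Thus $R=o(N^{-5/2})$. Also $|T|\le N\varepsilon/2$ and $\|\Delta\|^2\le N\varepsilon^2/4$. Equation (7) with $\tilde Y=Y$ gives

$$\langle\mathcal L\rangle\le\frac{1+O(1/N_p)}{N^2}+\varepsilon^2(G+2mP). \tag{9}$$

*Proof of Theorem 2.—* Move $E_n$ to a nearest point of $(\pi/t)(n+2\mathbb Z)$. The displacement is at most $\pi/t$, and afterwards $u_n=(-1)^n$. Equation (9) applies with $\varepsilon=0$. ∎

## Appendix C: Exact GUE eigenvalues

An event is *overwhelmingly likely* if its complement has probability smaller than every power of $1/N$. Constants may depend on $\delta$. We use three facts about the GUE.

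*Mean density.—* In terms of Hermite functions, the mean density is $\varrho=\sum_{j<N}\varphi_j^2$. The ladder relations give $\varrho'=-\sqrt{2N}\,\varphi_N\varphi_{N-1}$, so $\varrho$ has total variation at most $\sqrt{2N}$. For monotone $\psi:\mathbb R\to[0,1]$, the product $\psi\varrho$ has total variation at most $3\sqrt N$.

Take $\psi$ to be the indicator of a half-line, and compare Riemann sums of spacing $2\pi/t$ with the integral. For any arc $A$ of the unit circle,

$$\big\langle\#\{n:E_n>0,\ u_n\in A\}\big\rangle=|A|\Big(\frac N{4\pi}+O(\sqrt N/t)\Big), \tag{10}$$

and likewise for $E_n<0$.

*Fluctuations.—* The levels form a determinantal process with a Hermitian projection kernel. The count in any Borel set is therefore distributed as a sum of independent Bernoulli variables [16]. If its variance is $V$, Bernstein's inequality makes a deviation of at most $(1+\sqrt V)\log^2N$ overwhelmingly likely.

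The connected two-level function is minus the square of the kernel. Hence counts in disjoint sets have nonpositive covariance, and $\mathrm{Var}\sum_ng(E_n)\le\int|g|^2\varrho$ for bounded complex $g$.

*Rigidity.—* By Theorem 2.2 of Ref. [17], the following is overwhelmingly likely. All levels lie in $[-\sqrt{2N}-1,\sqrt{2N}+1]$, and the counting function differs from its semicircle value by at most $N^{\delta/10}$ everywhere. The semicircle count within distance $x\le\sqrt N$ of an edge is of order $N^{1/4}x^{3/2}$. In particular, the lowest level satisfies $E_1\le-\sqrt{2N}+1$.

We apply Appendix B to the GUE spectrum conditioned on rigidity and on the overwhelmingly likely counting estimates below. On the complementary event we take $H$ diagonal. The eigenvalue distribution is then exactly that of the GUE. Since $|\chi|\le1$, the complementary event changes the echo by less than any power of $1/N$.

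### Proof of Theorem 3(a)

The difficulty is that $\mathrm{Tr}\,U$ need not vanish. We move this trace to spare sites, where the thermal state has negligible weight.

*Active levels.—* Put $E_*=-\sqrt{2N}+N^{1/2-2\delta/3}$. There are $O(N^{1-\delta})$ levels below $E_*$. Those above it have total population at most $N\exp(-N^{\delta/3}/2)\le N^{-2}$.

Cut the circle into $Q=2\lceil N^{1-\delta/4}\rceil$ equal arcs. By Eq. (10) and Bernstein's inequality, it is overwhelmingly likely that every arc contains

$$\frac{N}{2Q}\big(1+O(N^{-\delta/10})\big)$$

phases for each sign of the energy.

Match the levels of opposite arcs in increasing order of energy. This produces dimers with defects of modulus at most $\varepsilon=2\pi/Q$. Only $O(N^{1-\delta/10})$ levels remain unmatched, and all of them have positive energy.

Declare a dimer active if it contains a level below $E_*$. There are $r=O(N^{1-\delta})$ active dimers, and they contain every level below $E_*$. Take $K=\lfloor N/(m+5)\rfloor$. Step 1 uses at most $2(r/m+J)=o(K)$ cells.

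*Filling the cells.—* Let $\kappa$ be minus the sum of the active defects, divided by the number $Km-2r$ of free non-spare sites. Then $|\kappa|\le r\varepsilon/(Km-2r)\le\varepsilon$. We arrange that $U_{aa}=\kappa$ on each of these sites.

Give each cell its own $m+4$ inactive levels. Of these, $m$ form $m/2$ dimers. The other four form two further dimers, with phases within $0.1$ of $\pm1$ and of $\pm i$, respectively. Enough levels are available: $K(m+4)\le N-N/(m+5)$, and the number of inactive dimers of each special kind is of order $N$, while $K=o(N)$.

Consider $U$ on the abstract $(m+4)$-dimensional space of these levels. The convex hull of the four special phases contains the disk of radius $1/2$ about zero. The other $m$ phases have a sum $\theta$ with $|\theta|\le m\varepsilon/2$. So the span of the four special eigenvectors contains a unit vector $z$ with

$$\langle z|U|z\rangle=(m+1)\kappa-\theta .$$

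The compression of $U$ to the span of $z$ and the other $m$ eigenvectors then has trace $(m+1)\kappa$. Every square complex matrix is unitarily similar to one with constant diagonal [18]. We thus obtain $m+1$ orthonormal vectors on which $U$ has expectation $\kappa$.

Extend these vectors to an orthonormal basis of the $(m+4)$-dimensional space. Identify as many of the original $m+1$ as needed with the free sites of the cell, and all other basis vectors with spare sites. Give each level not yet used its own spare site. This completes Step 2, with blocks of dimension at most $m+4$.

*The echo.—* Let $\tilde Y$ be the active part of $Y$. By construction $R=0$ and $T=0$, while

$$\|\Delta\|^2\le\frac{r\varepsilon^2}{2}+\frac{r^2\varepsilon^2}{Km-2r}=O(N^{-1-\delta/2}).$$

Since $Km=N(1-O(1/m))$, the right side of Eq. (7) is $(1+O(1/N_p))/N^2$. Restoring the inactive part of $Y$ changes $\chi$ by at most $N^{-2}$, which preserves this bound.

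*The frame potential.—* In a cell untouched by Step 1, $U$ restricts to an $m\times m$ corner of a unitary matrix of dimension $m+4$. The squared moduli of its off-diagonal entries sum to at least $m-4-m|\kappa|^2\ge m-5$. Equation (8) also holds with $U$ in place of $\tilde Y$. Keeping only pairs within a cell and applying Cauchy–Schwarz gives

$$\mathcal F\ge(1-o(1))\frac{(K(m-5))^2}{Km^2}=(1-o(1))\frac Nm .\qquad\blacksquare$$

### Proof of Theorem 3(b)

Put $\alpha=\delta/10$. If $\beta\ge N^{-1/2+\alpha}$, apply part (a) with $\alpha$ in place of $\delta$. Assume now that $\beta<N^{-1/2+\alpha}$. We bound the three quantities in the last term of Eq. (9).

*Defects.—* For an arc $A$, the energies with $|E|\le\sqrt{2N}+1$ and $e^{-itE}\in A$ form $O(t\sqrt N)=O(N^{1-\delta})$ disjoint intervals. By rigidity, the count in each interval has variance $O(N^{\delta/5})$. The covariances are nonpositive, so the total count has variance $O(N^{1-4\delta/5})$. By Eq. (10), its mean is $N|A|/2\pi+O(N^{1/2-\delta})$.

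Apply Bernstein's inequality to the $N$ arcs $[0,2\pi k/N)$. It is overwhelmingly likely that, for every $k$, the $k$th phase in increasing order lies within $O(N^{-1/2-\delta/3})$ of $2\pi k/N$. Pairing the $k$th phase with the $(k+N/2)$th gives $\varepsilon=O(N^{-1/2-\delta/3})$.

*Populations.—* Let $\psi(E)=\min\{1,e^{-\beta(E+\sqrt{2N}+1)}\}$. Under rigidity, $p_n=\psi(E_n)/\sum_k\psi(E_k)$. The levels within $N^{1/2-\alpha}$ of the lower edge make the denominator at least $cN^{1-3\alpha/2}$. Hence $P=O(N^{-1+3\alpha/2})$.

The sum $\sum_n\psi(E_n)e^{-itE_n}$ has variance at most $N$. Integration by parts bounds the modulus of its mean by $3\sqrt N/t$. Its mean square is therefore $O(N)$, also after conditioning, and so $G=O(N^{-1+3\alpha})$.

Consequently $\varepsilon^2(G+2mP)=O(N^{-2-\delta/3})$, and Eq. (9) proves the claim. ∎

### Proof of Eq. (5)

The mean and variance estimates above give $\langle|\mathrm{Tr}\,U|^2\rangle\le N+2N/t^2$, so $\gamma\to0$ at fixed $t$.

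Fix $\beta\in(0,\infty)$. Under rigidity, the levels above $-\sqrt{2N}+1+2\beta^{-1}\log N$ have total population at most $1/N$, and $N^{1/4+o(1)}$ levels lie below this energy. Cauchy–Schwarz gives $P\ge N^{-1/4-o(1)}$. At $\beta=\infty$ we have $P=1$. Inserting these values in Eq. (1) proves Eq. (5). ∎
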